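\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nxt}{\operatorname{next}}

\title{\LARGE \bf Necessary and Sufficient Linear Programs for Robust Stabilization of PWA Systems with Uncertain Partitions on Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential stabilization of continuous, discrete-time Piecewise-Affine (PWA) systems whose Difference-of-Convex (DC) decomposition ranges over a polytope, so that the partition is uncertain too. Nair and St\"urz gave sufficient matrix inequalities for this problem. For a measured state confined to a bounded set, we give a sequence of linear programs that succeeds if and only if some causal policy with linearly bounded inputs stabilizes the system, strictly within the constraints, under small relative perturbations. The perturbations can be dropped from this statement for pure state feedback and for systems that are homogeneous near the origin. For rational data, each program is solved in time polynomial in the data size, the gain bound and the inverse tolerance, with an exponent linear in the number of states, inputs, sensors and maxima. We prove that no algorithm for the same approximation task has a sublinear exponent.
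\end{abstract}

\section{Introduction}
Consider a discrete-time Piecewise-Affine (PWA) system
\begin{equation}\label{eq:dyn}
x(t+1)=A_i(t)x(t)+Bu(t)+c_i(t),~~ x(t)\in\Omega_i(t),
\end{equation}
with state $x\in\R^n$ and input $u\in\R^m$, in which the affine maps and the polyhedral regions $\Omega_i(t)$ are both uncertain. Contact with a surface of unknown position is a typical source of such models. When the right-hand side is continuous in $x$, it has a Difference-of-Convex (DC) decomposition into maxima of affine functions \cite{hempel}, and both kinds of uncertainty can be placed in the coefficients of these functions.

Piecewise-Quadratic (PWQ) Lyapunov functions are the standard certificate for PWA systems with a known partition \cite{ferrari,hovd}. More recent works describe the nonlinearity by quadratic constraints on ramp functions, and obtain conditions for global analysis \cite{groff,noori}, regional analysis \cite{cabral25} and synthesis \cite{cabral21}. Convex PWA Control Lyapunov Functions (CLFs) for uncertain nonlinear systems are computed by nonlinear programming in \cite{villanueva}. Closest to us, Nair and St\"urz \cite[Theorem 1]{ns} treat polytopic uncertainty in the DC decomposition. They give Linear Matrix Inequalities (LMIs), imposed at the vertices of the polytope, for a stabilizing policy that is linear in measured partial maxima. All of these stability conditions are only sufficient. When they fail, a stabilizing policy may still exist.

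Finite abstractions offer another approach. Liu \cite{liu} proved that they are complete up to an additive disturbance of fixed size. Such a disturbance rules out convergence to the origin, so that result does not cover exponential stability. The abstractions in \cite{tarraf,prabhakar} do certify stability, for switched systems with scale-invariant dynamics. An uncertain partition can destroy scale invariance in every neighbourhood of the origin, because a moving boundary can follow the state as it converges.

In this article, we replace the sufficient condition of \cite{ns} by a necessary and sufficient one. We assume that the state is measured, possibly along with signals that vanish at the origin, and that it is confined to a bounded set. Inputs are bounded by a multiple of the norm of the state. Our results are as follows.
\begin{itemize}
\item For each tolerance $\epsilon$, one Linear Program (LP) with vertex constraints yields a PWA policy and a PWQ Lyapunov function. Its optimal solution matches the region of attraction and the overshoot of \emph{every} causal stabilizing policy that tolerates relative errors of size $\epsilon$, and loses a factor $1+\epsilon$ in the decay rate. In fixed dimension its size is polynomial, including in the number of uncertain parameters (Theorem~\ref{thm:lp}).
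\item With strictly satisfied constraints, these LPs characterize robust stabilizability. They characterize stabilizability itself for pure state feedback and for systems that are homogeneous near the origin. They also succeed whenever a policy from the class of \cite{ns} that vanishes at the origin does (Theorem~\ref{thm:iff}). For that class we obtain an exact test without state measurement too, at the price of a search over gains (Corollary~\ref{cor:gain}).
\item The exponent in the running time is optimal up to a constant factor, with no complexity-theoretic assumption (Theorem~\ref{thm:lower}).
\end{itemize}
The main new tool is a scaling lemma for uncertain maxima. We combine it with known ideas: two-sided abstractions \cite{liu}, conical and logarithmic grids \cite{tarraf,ren}, energy games for stabilization \cite{prabhakar}, and Schewe's replacement of a maximum by a sum of powers \cite{schewe}, which plays a role similar to that of Rantzer's densities \cite{rantzer}.

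Sections~\ref{sec:not} and~\ref{sec:PD} fix the notation and the problem. Section~\ref{sec:rep} proves the scaling lemma and derives a finite representation of the dynamics. Section~\ref{sec:syn} contains the three theorems, and Section~\ref{sec:ex} gives examples that separate them from \cite{ns}.

\section{Notation}\label{sec:not}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbb B$ for its closed unit ball, and $\|\cdot\|_1$ for the sum norm. Stacked vectors are written as tuples, and $[x]_i$ is the $i$th entry of $x$. The probability simplex in $\R^{n_V}$ is $\Delta$. Given a grid size $\delta=1/N$ with $N$ a positive integer, $\lfloor x\rfloor$ rounds each entry of $x$ down to a multiple of $\delta$. This operation preserves the unit sphere and every ball $j\mathbb B$ with $j$ an integer. PWA policies and PWQ functions have finitely many pieces and may be discontinuous. The infimum of the empty set is $\infty$.

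\section{Problem Formulation}\label{sec:PD}
The model of \cite{ns} is
\begin{equation}\label{eq:DC}
x^+=Ax+\gamma(v,x)-\eta(v,x)+Bu,
\end{equation}
where each entry of $\gamma$ and $\eta$ is a maximum of affine functions of $x$. Their coefficients form a matrix $\sum_k[v]_kW^k$ in a polytope with vertices $W^1,\dots,W^{n_V}$, and $v(t)\in\Delta$ may change at every step. We collect all the maxima in a vector $\lambda\in\R^q$,
\begin{align*}
[\lambda(v,x)]_i&=\max_{1\le j\le\alpha_i}\ell_{ij}(v,x),\\
\ell_{ij}(v,x)&=e_{ij}(v)^\top x+d_{ij}(v),
\end{align*}
where $e_{ij},d_{ij}$ are linear in $v$, and consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
&x^+=f(v,x)+Bu,\qquad y=h(v,x)\in\R^p,\\
&F(v,x):=(f(v,x),h(v,x))=Q\lambda(v,x).
\end{aligned}
\end{equation}
Here $Q$ is a constant matrix. The controller observes $x$ and $y$, and $p=0$ means pure state feedback. The constant $1$ and the entries of $x$ are maxima with one piece. So \eqref{eq:DC} has the form \eqref{eq:sys} with $q\le 3n+1$, and each further partial maximum read by a sensor adds one to $q$.

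\begin{assumption}\label{as:eq}
$F(v,\mathbf 0)=\mathbf 0$ for all $v\in\Delta$.
\end{assumption}
\begin{assumption}\label{as:con}
There are finitely many constraints $\phi_i^\top(x,y,u)\le\bar\phi_i$, with $\|\phi_i\|_1=1$ and $\bar\phi_i>0$. They imply $\|x\|\le R$ for a known $R$.
\end{assumption}
Both assumptions hold throughout.
\begin{rem}\label{rem:ns}
The policies of \cite{ns} are $u=KC\chi$, where $\chi$ lists $1$, $x$ and the partial maxima, and $C\chi$ is observed. Let $y$ be a basis of those linear combinations of $C\chi$ that vanish at $x=\mathbf 0$ for all $v$. Then every such policy that vanishes at the origin is linear in $y$. If $B$ has full column rank, every stabilizing one vanishes at the origin.
\end{rem}

By rescaling the pieces we take $\|Q\|\le1$. Let $L\ge2$ be an integer with $\|B\|\le L$ and $\|e_{ij}(v)\|_1\le L$ on $\Delta$. Then $F(v,\cdot)$ is $L$-Lipschitz and $\|F(v,x)\|\le L\|x\|$. We also use $L$ as a bound on the control gain; it can be increased freely. For $\epsilon\in[0,1)$, let
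$$\mathcal F_\epsilon(x)=F(\Delta,x)+\epsilon\|x\|\mathbb B .$$
An \emph{$\epsilon$-trajectory} is a sequence such that
$$(x(t+1)-Bu(t),\,y(t))\in\mathcal F_\epsilon(x(t))\quad\forall t\ge0.$$
The $0$-trajectories are those of \eqref{eq:sys}. A \emph{policy} is any rule that assigns $u(t)$ to $(x(0),y(0),\dots,x(t),y(t))$.

Fix a compact neighbourhood $\mathcal X_0$ of the origin and a rate $\bar\rho\in(0,1]$. We call a policy \emph{stabilizing} if there are $\rho\in(0,\bar\rho)$ and $\kappa_0,L,\varsigma>0$ such that all its $0$-trajectories from $\mathcal X_0$ satisfy
\begin{equation}\label{eq:spec}
\begin{aligned}
&\|x(t)\|\le\kappa_0\rho^t\|x(0)\|,\qquad \|u(t)\|\le L\|x(t)\|,\\
&\phi_i^\top(x(t),y(t),u(t))\le\bar\phi_i-\varsigma\qquad\forall i,t.
\end{aligned}
\end{equation}
It is \emph{robustly stabilizing} if this holds for all its $\epsilon$-trajectories from $\mathcal X_0$, for some $\epsilon>0$. Our aim is a convex test for the existence of such policies that also returns a PWA one.

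\section{Finite Representations for Uncertain Piecewise Affine Functions}\label{sec:rep}
Fix $\rho,\epsilon\in(0,1)$ with $\rho_+:=(1+\epsilon)\rho<1$, and put
$$N=\lceil15L^2/\epsilon\rceil,\qquad\delta=1/N,\qquad\theta=L^2\delta\le\epsilon/15 .$$
As $r\to0$, the quotient $F(v,r\xi)/r$ need not converge uniformly in $v$. We show that its \emph{range} over $v\in\Delta$ nevertheless settles below an explicit radius.

A \emph{pattern} $\sigma=(\sigma_1,\dots,\sigma_q)$ selects one piece of each maximum. Define the offset gaps and their polytope by
$$g^\sigma_{ij}=d_{i\sigma_i}-d_{ij},\quad \Delta_\sigma=\{v\in\Delta: g^\sigma_{ij}(v)\ge0\ \forall i,j\}.$$
Let $\underline g>0$ be a lower bound on the nonzero values of the $g^\sigma_{ij}$ at the vertices of $\Delta_\sigma$, over all $\sigma$, and set
\begin{equation}\label{eq:rstar}
r_*=\min\Big\{\frac{\delta\underline g}{4n_VL},\ \min_i\frac{\bar\phi_i}{3L}\Big\}.
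\end{equation}

\begin{lemma}\label{lem:scale}
For all $\xi\in\mathbb B$, $r,r'\in(0,r_*]$ and $v\in\Delta$, there is $v'\in\Delta$ with
$$\|F(v,r\xi)/r-F(v',r'\xi)/r'\|\le2L\delta .$$
\end{lemma}
\begin{proof}
Choose $\sigma$ with $v\in\Delta_\sigma$ and write $g_{ij}=g^\sigma_{ij}$. For any $\omega\in\Delta_\sigma$ and any $r>0$, Assumption~\ref{as:eq} shows that $F(\omega,r\xi)/r$ is $Q$ times the vector $(\lambda(\omega,r\xi)-\lambda(\omega,\mathbf 0))/r$. The $i$th entry of this vector is
\begin{equation}\label{eq:clip}
\max_j\big\{e_{ij}(\omega)^\top\xi-\min\{g_{ij}(\omega)/r,\,2L\}\big\}.
\end{equation}
Clipping at $2L$ does not change the maximum, because the term $j=\sigma_i$ is at least $-L$, while a clipped term is at most $-L$ both before and after clipping.

By Carath\'eodory's theorem, $v=\sum_{l=1}^{n_V}t_l\omega_l$ is a convex combination of vertices of $\Delta_\sigma$. Put $\Theta=2L/\underline g$, and call $l$ \emph{heavy} if $t_l>\Theta r$. Define
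$$t_l'=\begin{cases}\max\{t_l,\Theta r'\}&\text{if $l$ is heavy,}\\ t_l\,r'/r&\text{otherwise,}\end{cases}\qquad\tilde v=\sum_lt_l'\omega_l .$$
Then for all $i,j$,
\begin{equation}\label{eq:same}
\min\{g_{ij}(\tilde v)/r',2L\}=\min\{g_{ij}(v)/r,2L\}.
\end{equation}
Indeed, if $g_{ij}(\omega_l)>0$ for some heavy $l$, both quotients are at least $\Theta\underline g=2L$. If not, the two quotients are equal.

We have $|t_l'-t_l|\le\Theta r_*\le\delta/(2n_V)$. Hence $\Sigma=\sum_lt_l'$ satisfies $|\Sigma-1|\le\delta/2$, and $v'=\tilde v/\Sigma\in\Delta_\sigma$ satisfies $\|v'-v\|_1\le\delta$. Replacing $v$ by $v'$ thus changes $e_{ij}^\top\xi$ by at most $L\delta$. For any $a\ge0$,
$$|\min\{\Sigma a,2L\}-\min\{a,2L\}|\le2L|\Sigma-1|\le L\delta .$$
Taking $a=g_{ij}(v')/r'$ and using \eqref{eq:same}, we see that \eqref{eq:clip} changes by at most $2L\delta$ between $(v,r)$ and $(v',r')$. The result follows from $\|Q\|\le1$.
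\end{proof}

We now cover the state space by cells. Let $\mathcal D=\{\xi\in\delta\mathbb Z^n:\|\xi\|=1\}$ and
$$\Gamma=3L^2/\rho,\quad\kappa=\Gamma^{|\mathcal D|},\quad r_i=(1+\delta)^i\,r_*/\kappa .$$
Let $S$ be the least index with $r_S\ge R$. Each cell $c$ has a direction $\xi_c\in\mathcal D$ and a radius $r_c$. It consists of the $x\neq\mathbf 0$ that satisfy $\lfloor x/\|x\|\rfloor=\xi_c$ and a radial condition of one of two kinds:
\begin{itemize}
\item a \emph{cone} has $\|x\|\le r_*$, and $r_c=r_*$;
\item a \emph{shell} has $r_{i-1}<\|x\|\le r_i$ for a given $1\le i\le S$, and $r_c=r_i$.
\end{itemize}
The point $x_c=r_c\xi_c$ belongs to $c$. Cones and shells overlap for $r_0<\|x\|\le r_*$, which leaves room for transients that start near the origin.

\begin{prop}\label{prop:cell}
If $x,x'$ belong to the same cell, then for each $v\in\Delta$ there is $v'\in\Delta$ with
$$\big\|F(v,x)/\|x\|-F(v',x')/\|x'\|\big\|\le3\theta .$$
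\end{prop}
\begin{proof}
Write $x=r\xi$ and $x'=r'\xi'$ with unit vectors $\xi,\xi'$. Replacing $\xi'$ by $\xi$ costs at most $L\delta$. For a cone, Lemma~\ref{lem:scale} bounds the remaining difference by $2L\delta$. For a shell take $v'=v$, and assume $r\le r'$ by symmetry. The remaining difference is at most $L(r'-r)/r'+Lr(1/r-1/r')\le2L\delta$. Finally, $L\delta\le\theta$.
\end{proof}

One point per cell therefore suffices to describe the dynamics. Let $\mathcal Z=\delta\mathbb Z^n\cap2L\mathbb B$ and $\mathcal O=\delta\mathbb Z^p\cap2L\mathbb B$. We say that $(\zeta,o)\in\mathcal Z\times\mathcal O$ is \emph{possible at $c$} if
$$\|F(v,x_c)/r_c-(\zeta,o)\|\le5\theta\quad\text{for some }v\in\Delta,$$
and that $o$ is possible at $c$ if some $(\zeta,o)$ is. For a pattern $\sigma$, let $\ell_\sigma=(\ell_{i\sigma_i})_{i}$ and consider the conditions
\begin{align*}
&\ell_{i\sigma_i}(v,x_c)\ge\ell_{ij}(v,x_c)\quad\forall i,j,\\
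&\|Q\ell_\sigma(v,x_c)/r_c-(\zeta,o)\|\le5\theta .
\end{align*}
They are linear in $v$. Using $\sum_k[v]_k=1$, write them as $G_{c\zeta o\sigma}v\ge0$. The $k$th column $G^k_{c\zeta o\sigma}$ depends on the uncertainty only through its $k$th vertex. The next proposition shows that checking the vertices loses nothing.

\begin{prop}\label{prop:farkas}
Fix $c,\zeta,o$ and $\tau\in\R$. There are vectors $M_\sigma\ge0$ with $M_\sigma^\top G^k_{c\zeta o\sigma}\le\tau$ for all $\sigma,k$ if and only if $\tau\ge0$ or $(\zeta,o)$ is not possible at $c$.
\end{prop}
\begin{proof}
The pair is possible exactly when $G_{c\zeta o\sigma}v\ge0$ for some $\sigma$ and $v\in\Delta$. In that case the inequalities give $0\le M_\sigma^\top G_{c\zeta o\sigma}v\le\tau$. Conversely, if $\tau\ge0$, take $M_\sigma=\mathbf 0$. If the pair is not possible, each polytope $G_{c\zeta o\sigma}\Delta$ is disjoint from the non-negative orthant. Strict separation gives $M_\sigma\ge0$ with $M_\sigma^\top G^k_{c\zeta o\sigma}<0$ for all $k$, and a large multiple of $M_\sigma$ works.
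\end{proof}

\section{Lossless Synthesis of Stabilizing PWA Policies}\label{sec:syn}
We first define the optimal CLF against which our certificate is measured. We then give the LP, show that it characterizes stabilizability, and prove a lower bound on the cost of any such test.

\subsection{The Optimal Control Lyapunov Function}
An input $u$ is \emph{$\epsilon$-admissible} at $(x,y)$ if
$$\|u\|\le L\|x\|,\qquad\phi_i^\top(x,y,u)+\epsilon\|x\|\le\bar\phi_i\quad\forall i.$$
Define
\begin{equation}\label{eq:J}
J_{\epsilon,\rho}(x_0)=\inf\ \sup\ \rho^{-t}\|x(t)\| .
\end{equation}
The supremum is over $t\ge0$ and the $\epsilon$-trajectories of a policy from $x_0$. The infimum is over all policies whose inputs along these trajectories are $\epsilon$-admissible. Thus $J_{\epsilon,\rho}$ is the least achievable overshoot, and its domain is the largest achievable region of attraction at rate $\rho$. It is non-decreasing in $\epsilon$ and non-increasing in $\rho$ and $L$. Moreover, $J_{\epsilon,\rho}(x)\ge\|x\|$, and $J_{\epsilon,\rho}(x)<\infty$ implies $\|x\|\le R$.

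\begin{lemma}\label{lem:dp}
Let $J_{\epsilon,\rho}(x)<\bar J$, and let $y$ be such that $Z=\{z:(z,y)\in\mathcal F_\epsilon(x)\}$ is non-empty. Then there is an $\epsilon$-admissible $u$ with $J_{\epsilon,\rho}(z+Bu)\le\rho\bar J$ for all $z\in Z$.
\end{lemma}
\begin{proof}
Take a policy with value below $\bar J$ in \eqref{eq:J}, and let $u$ be its first input on observing $(x,y)$. Its continuation from $z+Bu$ is admissible and has value at most $\rho\bar J$.
\end{proof}

\subsection{Control Policy Synthesis}
Our inputs have the form $u=\|x\|a$ with $a\in\mathcal A=\delta\mathbb Z^m\cap L\mathbb B$. The theorem uses the following objects.
\begin{itemize}
\item A triple $(c,o,a)$ is \emph{safe} if $\phi_i^\top(\xi_c,o,a)+2\theta\le\bar\phi_i/r_c$ for all $i$.
\item $\mathcal B_{\zeta a}=(\zeta+Ba+3\theta\mathbb B)\setminus\{\mathbf 0\}$ is the set of normalized successors. Its elements have norm at most $3L^2$.
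\item For $b\ne\mathbf 0$, $\nxt_c(b)$ is the cone with direction $\lfloor b/\|b\|\rfloor$ if $c$ is a cone or $r_c\|b\|\le r_0$. Otherwise it is the shell containing $r_cb$, or the symbol $\infty$ if $r_c\|b\|>r_S$.
\item $g_{c\zeta ac'}=\sup\{\|b\|:b\in\mathcal B_{\zeta a},\ \nxt_c(b)=c'\}$, taken to be $0$ if there is no such $b$.
\item $s$ is the least positive integer with $(1+\delta)^s\ge|\mathcal A|$.
\end{itemize}
The unknowns are scalars $\mu_c,\nu_{coa}\ge0$ and multiplier vectors $\bar M,M\ge0$. There is a separate $\bar M$ for each $(c,o,a,\zeta,\sigma)$ and a separate $M$ for each $(c,o,a,\zeta,\sigma,c')$. For all values of these indices and all $k=1,\dots,n_V$, we require
\begin{align}
&\text{(Bounds on the Lyapunov Function)}\nonumber\\
&\quad\mu_c\le1,\quad\mu_\infty=0,\quad\mu_c\ge\kappa^{-s}\text{ if $c$ is a cone},\label{eq:lp1}\\
&\text{(Choice of an Input)}\nonumber\\
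&\quad\mu_c\le\textstyle\sum_{a\in\mathcal A}\nu_{coa},\label{eq:lp2}\\
&\text{(State and Input Constraints)}\nonumber\\
&\quad\nu_{coa}+\bar M^\top G^k_{c\zeta o\sigma}\le0\ \text{ if $(c,o,a)$ is not safe},\label{eq:lp3}\\
&\text{(Decrease of the Lyapunov Function)}\nonumber\\
&\quad(g_{c\zeta ac'})^s\,\nu_{coa}+M^\top G^k_{c\zeta o\sigma}\le\rho^s\mu_{c'}.\label{eq:lp4}
\end{align}
Given a solution, put $V_c(x)=\mu_c^{-1/s}\|x\|$. Call $c$ \emph{active} at $x$ if $x\in c$, $\mu_c>0$ and, in case $c$ is a cone, $V_c(x)\le r_*$. Define
\begin{equation}\label{eq:pol}
V(x)=\min_{c\text{ active at }x}V_c(x),\qquad u^*(x,y)=\|x\|a,
\end{equation}
where $a$ maximizes $\nu_{coa}$ for the minimizing cell $c$ and $o=\lfloor y/\|x\|\rfloor$. Ties are broken in a fixed order, and $V$ and $u^*$ vanish at $x=\mathbf 0$. Since the norm is polyhedral, $u^*$ is PWA and $V^2$ is PWQ. Substituting $y=h(v(t),x)$ gives a PWA function of $x$ on a time-varying partition, which is the form sought in \cite{ns}.

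\begin{theorem}\label{thm:lp}
Let Assumptions~\ref{as:eq} and~\ref{as:con} hold, and let $\rho,\epsilon\in(0,1)$ satisfy $\rho_+=(1+\epsilon)\rho<1$.
\begin{enumerate}
\item For any solution of \eqref{eq:lp1}--\eqref{eq:lp4}, $V$ is finite on $r_0\mathbb B$, and $\|x\|\le V(x)\le\bar\kappa\|x\|$ on its domain for some $\bar\kappa$. If $V(x)<\infty$ and $(z,y)\in\mathcal F_\theta(x)$, then $u^*(x,y)$ is $\theta$-admissible and
$$V(z+Bu^*(x,y))\le\rho_+V(x).$$
\item If $J_{\epsilon,\rho}(x)\to0$ as $x\to\mathbf 0$, then \eqref{eq:lp1}--\eqref{eq:lp4} are feasible, and every solution that maximizes $\sum_c\mu_c$ satisfies
$$J_{\theta,\rho_+}(x)\le V(x)\le J_{\epsilon,\rho}(x)\qquad\forall x\in\R^n .$$
\item If all data are rational, of total bit length $\Lambda$, this LP can be constructed and solved in time $(\Lambda L/\epsilon)^{O(n+m+p+q)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $x\in c$, let $\bar r=\|x\|$ if $c$ is a cone and $\bar r=r_c$ if $c$ is a shell. In both cases $\|x\|\le\bar r\le(1+\delta)\|x\|$.

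1) The bounds on $V$ follow from \eqref{eq:lp1} and the finiteness of the set of cells. If $0<\|x\|\le r_0$, the cone containing $x$ is active, because $V_c(x)\le\kappa r_0=r_*$.

The remaining claims are trivial at the origin. For $x\neq\mathbf 0$, take $c,o,a$ from \eqref{eq:pol} and put $\zeta=\lfloor z/\|x\|\rfloor$. Rounding, the perturbation and Proposition~\ref{prop:cell} contribute errors $\delta$, $\theta$ and $3\theta$, so $(\zeta,o)$ is possible at $c$. By \eqref{eq:lp2},
$$\nu_{coa}\ge\mu_c/|\mathcal A|\ge(1+\delta)^{-s}\mu_c>0 .$$
Hence $(c,o,a)$ is safe by \eqref{eq:lp3} and Proposition~\ref{prop:farkas}. The vector $(x,y,u^*)/\|x\|$ is within $\delta\le\theta$ of $(\xi_c,o,a)$, and $\|x\|\le r_c$. So $u^*$ is $\theta$-admissible.

Suppose that $x^+=z+Bu^*\ne\mathbf 0$, and let $b=x^+/\bar r$. The vector $x^+/\|x\|$ has norm at most $2L^2$, so it is within $2\theta$ of $b$. It is also within $\delta$ of $\zeta+Ba$. Thus $b\in\mathcal B_{\zeta a}$. For $c'=\nxt_c(b)$, \eqref{eq:lp4} and Proposition~\ref{prop:farkas} give $\|b\|^s\nu_{coa}\le\rho^s\mu_{c'}$. Therefore $\mu_{c'}>0$, $c'\ne\infty$, and
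$$V_{c'}(x^+)=\mu_{c'}^{-1/s}\|b\|\bar r\le(1+\delta)^2\rho V_c(x)\le\rho_+V(x).$$
It remains to check that $c'$ is active at $x^+$. If $c$ is a cone, so is $c'$, and $\|x^+\|\le V_{c'}(x^+)\le V_c(x)\le r_*$. If $c$ is a shell, then either $c'$ is the shell containing $x^+$, or $\|x^+\|\le r_0$ and $c'$ is the cone containing $x^+$. It is active in each case.

2) Iterating part 1) gives $J_{\theta,\rho_+}\le V$. Write $J=J_{\epsilon,\rho}$. We construct a solution from $J$ in four steps.

\emph{Step 1: simulating the finite model.} Let $x\in c$ with $J(x)<\bar J$, and let $o$ be possible at $c$. We claim that there is $a$ such that $(c,o,a)$ is safe and
\begin{equation}\label{eq:sim}
J(\bar rb)\le\rho\bar J
\end{equation}
whenever $(\zeta,o)$ is possible at $c$ and $b\in\mathcal B_{\zeta a}$.

By Proposition~\ref{prop:cell}, each possible $(\zeta,o)$ is within $8\theta$ of $F(\Delta,x)/\|x\|$. So Lemma~\ref{lem:dp} applies with $y=\|x\|o$. Let $u$ be the input it provides, and put $a=\lfloor u/\|x\|\rfloor\in\mathcal A$. For $z=\bar rb-Bu$ we have
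\begin{align*}
\frac{z}{\|x\|}-\zeta={}&\Big(\frac{\bar r}{\|x\|}-1\Big)b+(b-\zeta-Ba)\\
&+B\Big(a-\frac u{\|x\|}\Big).
\end{align*}
The three terms have norms at most $3\theta$, $3\theta$ and $\theta$. Hence $(z,y)\in\mathcal F_{15\theta}(x)\subset\mathcal F_\epsilon(x)$, which proves \eqref{eq:sim}.

For safety, let $\psi=\phi_i^\top(\xi_c,o,a)\le2L$. If $\bar\phi_i/r_c\ge3L$, the $i$th safety inequality holds. Otherwise $c$ is a shell by \eqref{eq:rstar}, and the admissibility of $u$ gives
$$\psi\le\frac{\bar\phi_i}{\|x\|}-\epsilon+\delta\le\frac{\bar\phi_i}{r_c}+3L\delta-\epsilon+\delta\le\frac{\bar\phi_i}{r_c}-2\theta .$$

\emph{Step 2: weights on cones.} For a cone $c$, set
$$w_c=\inf\{J(x)/\|x\|:x\in c,\ J(x)<r_*\}.$$
By hypothesis, $1\le w_c<\infty$. We claim that for each possible $o$ there is a safe $(c,o,a)$ with
\begin{equation}\label{eq:w}
\|b\|\,w_{\nxt_c(b)}\le\rho\,w_c
\end{equation}
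whenever $(\zeta,o)$ is possible at $c$ and $b\in\mathcal B_{\zeta a}$.

Apply Step 1 with $J(x)<\bar J<r_*$. By \eqref{eq:sim}, the point $\|x\|b$ takes part in the infimum that defines $w_{\nxt_c(b)}$, and $\|b\|w_{\nxt_c(b)}\le\rho\bar J/\|x\|$. Let $\bar J/\|x\|\to w_c$. Since $\mathcal A$ is finite, we can do so along a sequence on which $a$ is constant. This gives \eqref{eq:w}.

Next we bound the weights, much as one bounds the initial credit in an energy game \cite{brim}. Sort them as $w_1\le\dots\le w_{|\mathcal D|}$, and put
$$w_1'=1,\qquad w'_{i+1}=w_i'\min\{\Gamma,w_{i+1}/w_i\}.$$
Then $1\le w_i'\le\min\{w_i,\kappa\}$, and $w_i'/w_j'\ge\min\{\Gamma,w_i/w_j\}$ for all $i,j$. Since $\|b\|/\rho\le\Gamma$, the new weights still satisfy \eqref{eq:w}. From now on, $w_c$ denotes the new weight.

\emph{Step 3: weights on shells.} For a shell $c$, set $w_c=\inf_{x\in c}J(x)/\|x\|\in[1,\infty]$. For $0<\|x\|\le R$, let $c(x)$ be the cone containing $x$ if $\|x\|\le r_0$, and the shell containing $x$ otherwise. Then
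\begin{equation}\label{eq:dom}
w_{c(x)}\|x\|\le J(x).
\end{equation}
This follows from the definitions unless $\|x\|\le r_0$ and $J(x)\ge r_*$. In that case, $w_{c(x)}\|x\|\le\kappa r_0=r_*$.

Now apply Step 1 to a shell $c$ with $w_c<\infty$. By \eqref{eq:sim}, $J(r_cb)$ is finite, so $\|r_cb\|\le R$ and $\nxt_c(b)=c(r_cb)$. By \eqref{eq:dom},
$$\|b\|w_{\nxt_c(b)}\le\rho\bar J/r_c\le\rho\bar J/\|x\| .$$
The same limit as before proves the claim \eqref{eq:w} for $c$.

\emph{Step 4: the solution.} Put $\mu_c=w_c^{-s}$, with $\infty^{-s}=0$, and $\mu_\infty=0$. For each $(c,o)$, let $\nu_{coa}=\mu_c$ for the action $a$ found above, and $\nu_{coa}=0$ for all other actions. If $\mu_c=0$ or $o$ is not possible, choose $a$ arbitrarily. Then \eqref{eq:lp1} and \eqref{eq:lp2} hold. By safety and \eqref{eq:w}, Proposition~\ref{prop:farkas} supplies multipliers for \eqref{eq:lp3} and \eqref{eq:lp4}.

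By the same proposition, eliminating the multipliers leaves \eqref{eq:lp1}, \eqref{eq:lp2} and inequalities of the forms $\nu_{coa}\le0$ and $g^s\nu_{coa}\le\rho^s\mu_{c'}$. Each of these is preserved by the entrywise maximum of two solutions. So a maximizer of $\sum_c\mu_c$ has $\mu_c\ge w_c^{-s}$ for every $c$. If $0<J(x)<\infty$, then $c(x)$ is active at $x$, and \eqref{eq:dom} gives $V(x)\le J(x)$.

3) Each of $\mathcal D,\mathcal Z,\mathcal O,\mathcal A$ has at most $(4LN+1)^{n+m+p}$ elements, and there are at most $\Lambda^q$ patterns. By Cramer's rule we can take $\underline g=2^{-\Lambda^{O(1)}}$, without listing the vertices of $\Delta_\sigma$. We also have $\log\kappa=|\mathcal D|\log\Gamma$, $S=O(N\log(\kappa R/r_*))$ and $s=O(1+N\log|\mathcal A|)$. Each $g_{c\zeta ac'}$ is found by linear programming on the $2n$ sectors where the norm is linear. So the number of inequalities, the number of unknowns and the bit lengths of all coefficients obey the stated bound. LPs are solvable in polynomial time \cite{schrijver}.
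\end{proof}

\begin{rem}
No grid is placed on the uncertainty set, so the size is polynomial in $n_V$. Small offsets enter only through $\log(1/\underline g)$, and no bound on the overshoot has to be supplied.
\end{rem}

\subsection{Characterization of Stabilizability}
We say that the system \emph{passes at level $L$} if, for $\epsilon=1/L$ and $\rho=(1-1/L)\bar\rho$, the inequalities \eqref{eq:lp1}--\eqref{eq:lp4} have a solution for which $V$ is finite on $\mathcal X_0$. By Step 4 above, it is enough to examine one maximizer of $\sum_c\mu_c$.

\begin{theorem}\label{thm:iff}
Under Assumptions~\ref{as:eq} and~\ref{as:con}, the following are equivalent:
\begin{enumerate}
\item the system passes at some level;
\item it passes at all sufficiently large levels;
\item it has a robustly stabilizing policy.
\end{enumerate}
They hold whenever the system has a stabilizing policy and at least one of the following is true:
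\begin{itemize}
\item[a)] this policy is Lipschitz in $y(t)\in\R^p$, uniformly in its other arguments;
\item[b)] there is $\hat r>0$ with $F(v,tx)=tF(v,x)$ for all $v\in\Delta$, $\|x\|\le\hat r$ and $t\in[0,1]$.
\end{itemize}
In particular, if $p=0$ or b) holds, the system passes at some level if and only if it has a stabilizing policy.
\end{theorem}
\begin{proof}
If 3) holds, then for small $\epsilon\le\varsigma/R$ we have $J_{\epsilon,\rho}(x)\le\kappa_0\|x\|$ on $\mathcal X_0$. By monotonicity this persists at all large levels, and Theorem~\ref{thm:lp} gives 2). Clearly 2) implies 1). If 1) holds, $u^*$ satisfies the first two conditions in \eqref{eq:spec} along $\theta$-trajectories, with rate $\rho_+<\bar\rho$. Since $\phi_i^\top(x,y,u^*)\le2L\|x\|$, admissibility gives $(1+\theta/(2L))\,\phi_i^\top(x,y,u^*)\le\bar\phi_i$. This proves 3).

Now let a policy satisfy \eqref{eq:spec}, and fix $\rho'\in(\rho,\bar\rho)$. Choose $\tau_0\in(0,1]$ with $\tau_0R\mathbb B\subset\mathcal X_0$, and then $T\ge1$ with
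$$2\kappa_0\rho^T\le\tau:=\tau_0(\rho')^T .$$
An \emph{episode} from $x_0\ne\mathbf 0$ ends at the first time that $\|x(t)\|<\tau\|x_0\|$. In the rest of the proof, admissibility refers to the gain bound $L+1$.

It suffices to find one $\epsilon>0$ such that, from every $x_0\in\mathcal X_0\setminus\{\mathbf 0\}$, $\epsilon$-admissible inputs can end the episode within $T$ steps on all $\epsilon$-trajectories. Indeed, such an episode ends in $\mathcal X_0$ with $\|x(t)\|\le(\rho')^t\|x_0\|$, and each step multiplies the norm by at most $(L+1)^2$. Concatenating episodes, with $u=\mathbf 0$ at the origin, gives
$$J_{\epsilon,\rho'}(x)\le\big((L+1)^2/\rho'\big)^T\|x\|\quad\text{on }\mathcal X_0,$$
and 2) follows as before.

\emph{Case a).} Increase $L$ to cover the Lipschitz constant. The controller maintains a $0$-trajectory $(\hat x,\hat y,\hat u)$ of the given policy, with $\hat x(0)=x_0$. Let $\pi_t$ be the policy as a function of the current measurement, with the past of this trajectory and $\hat x(t)$ as its other arguments. Apply $u(t)=\pi_t(y(t))$. After observing $x(t+1)$, choose any $v\in\Delta$ with
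$$\|(x(t+1)-Bu(t),y(t))-F(v,x(t))\|\le\epsilon\|x(t)\|,$$
and use it to define $\hat y(t)$, $\hat u(t)=\pi_t(\hat y(t))$ and $\hat x(t+1)$.

Put $E_t=(L+1)\|x(t)-\hat x(t)\|+\epsilon\kappa_0\|x_0\|$. Then
\begin{align*}
&\|y(t)-\hat y(t)\|\le E_t,\qquad\|u(t)-\hat u(t)\|\le LE_t,\\
&\|x(t+1)-\hat x(t+1)\|\le(1+L^2)E_t .
\end{align*}
Up to time $T$, all these differences are therefore at most $C_1\epsilon\|x_0\|$, where $C_1$ depends only on $L,\kappa_0,T$. Recall that $\|x_0\|\le R$. For small $\epsilon$, independent of $x_0$, the constraints hold with margin $\epsilon\|x(t)\|$, and the episode ends by time $T$. Before it ends we have $\|x(t)\|\ge\tau\|x_0\|$. So for small $\epsilon$,
\begin{align*}
\|u(t)\|&\le L\|x(t)\|+(L+1)C_1\epsilon\|x_0\|\\
&\le(L+1)\|x(t)\| .
\end{align*}

\emph{Case b).} We use a compactness argument of the kind familiar from discrete-time converse Lyapunov theory \cite{kellett}. Fix $x_0\in\mathcal X_0\setminus\{\mathbf 0\}$, and let $\mathcal T=\{x:\|x\|<\frac34\tau\|x_0\|\}$. Call $x$ \emph{$j$-good} if there are $\epsilon>0$ and a neighbourhood of $x$ from which $\epsilon$-admissible inputs can drive all $\epsilon$-trajectories into $\mathcal T$ within $j$ steps. Points of $\mathcal T$ are $j$-good for all $j\ge0$. We show by backward induction that every state $x(t)$, $t\le T$, on a $0$-trajectory of the policy from $x_0$ is $(T-t)$-good. This holds for $t=T$, because $x(T)\in\mathcal T$.

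Let $x=x(t)\notin\mathcal T$, with its past fixed. For $y\in h(\Delta,x)$, let $u_y$ be the input of the policy. The compact set $\{z+Bu_y:(z,y)\in\mathcal F_0(x)\}$ consists of $(T-t-1)$-good points. So it has an open neighbourhood $U_y$ on which a single $\epsilon_y>0$ works. Since $\mathcal F_0(x)$ is compact, there is $\eta_y\in(0,\varsigma/2)$ such that $z'+Bu_y\in U_y$ whenever $\|y'-y\|<\eta_y$ and $(z',y')$ is within $\eta_y$ of $\mathcal F_0(x)$.

Finitely many of the balls $\|y'-y\|<\eta_y$ cover $h(\Delta,x)$, and hence a neighbourhood of it. Every point of $\mathcal F_\epsilon(x')$ is within $L\|x'-x\|+\epsilon\|x'\|$ of $\mathcal F_0(x)$. So for $x'$ near $x$ and small $\epsilon$, every measurement $y'$ lies in one of these balls. The corresponding $u_y$ is $\epsilon$-admissible at $(x',y')$ and leads into $U_y$. This completes the induction.

Thus $x_0$ is $T$-good, and one $\epsilon$ serves for all episodes that start near $x_0$. Choose $r>0$ with $r\mathbb B\subset\mathcal X_0$ and $(L+1)^{2T}r\le\hat r$. By compactness, one $\epsilon$ serves for all $x_0\in\mathcal X_0$ with $\|x_0\|\ge r$. Episodes from $\|x_0\|=r$ stay in $\hat r\mathbb B$. By b), scaling them down gives episodes from all smaller states, and this preserves admissibility because $\bar\phi_i>0$.
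\end{proof}

Condition a) allows memory and arbitrary discontinuities in the state. By Remark~\ref{rem:ns}, it covers the policies of \cite{ns} that vanish at the origin. Both examples in \cite{ns} satisfy b). The policies of \cite{ns} do not require the whole state to be measured, and the next result covers that situation.

\begin{cor}\label{cor:gain}
Under Assumptions~\ref{as:eq} and~\ref{as:con}, the policy $u=Ky$ is stabilizing if and only if its closed loop, regarded as a system without inputs, passes at some level. A stabilizing gain exists if and only if this happens for some rational $K$.
\end{cor}
\begin{proof}
The closed loop has the form \eqref{eq:sys} with $F=(f+BKh,h)$, $m=0$, and $u=Ky$ substituted in the constraints. Condition a) is vacuous, so Theorem~\ref{thm:iff} gives the first claim. It also shows that the closed loop of a stabilizing $K$ satisfies \eqref{eq:spec} along $\epsilon$-trajectories, for some $\epsilon>0$. Replacing $K$ by $K'$ changes $x^+$ by at most $L^2\|K'-K\|\|x\|$, and $u$ by at most $LR\|K'-K\|$. So the set of stabilizing gains is open.
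\end{proof}

\begin{rem}
The test in Corollary~\ref{cor:gain} is linear for each $K$, but not jointly in $K$. Theorem~\ref{thm:iff} does not bound the level in advance. Failure at a given level has the quantitative meaning stated in part 2) of Theorem~\ref{thm:lp}.
\end{rem}

\subsection{Optimality of the Exponent}
The \emph{gap problem in dimension $d$} takes as input rational data as in Theorem~\ref{thm:lp}, with $n+m+p+q\le d$, and a rational state $x_0$. The answer must be ``yes'' if $J_{\epsilon,\rho}$ is finite at $x_0$ and tends to zero at the origin. It must be ``no'' if $J_{0,\rho_+}(x_0)=\infty$. Theorem~\ref{thm:lp} solves this problem in time $(\Lambda L/\epsilon)^{O(d)}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $d$, no deterministic Turing machine solves the gap problem in dimension $d$ in time $O((\Lambda L/\epsilon)^{c_0d})$. This holds even for $p=0$.
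\end{theorem}
\begin{proof}
Fix an integer $k\ge1$. By the time hierarchy theorem and the quadratic one-tape simulation \cite{arora}, there is a language that a one-tape machine decides in time $O(H^{4k})$, where $H$ is the input length, but that no multi-tape machine decides in time $O(H^k)$. For large $H$, run the one-tape machine for $H^{5k}-1$ steps on a circular tape with $H^{5k}$ cells. The \emph{symbol} of a cell is its letter, together with the machine state if the head is there. It is a fixed function of three symbols at the previous step. We may assume that acceptance is shown by the final symbol of cell $0$.

\emph{A game.} We use the verification game of Chandra, Kozen and Stockmeyer \cite{cks}. A position is \emph{start}, \emph{terminal}, or a \emph{claim} of the symbol at a time $t$ and a cell $j$. A claim with $t>0$ lists three predecessor symbols that produce the claimed one. A claim with $t=0$ must be true. At each position the opponent names a challenge $i\in\{-1,0,1\}$, and the prover must reply as follows:
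\begin{itemize}
\item after start, with a claim of the accepting symbol;
\item after a claim with $t>0$, with a claim of the listed predecessor at $(t-1,j+i)$;
\item after a claim with $t=0$, with terminal;
\item after terminal, with terminal or start.
\end{itemize}
If the machine accepts, truthful replies reach terminal in a bounded number of moves. If it rejects, the opponent can always challenge a false predecessor, and the prover eventually has no legal reply.

Encode a position by a vector $\mathsf p$ of $O(k)$ integers in $[-H,H]$. The entry $[\mathsf p]_1$ is $0$ at terminal and $1$ otherwise, and $[\mathsf p]_2$ is the challenge being answered. The other entries vanish at terminal. They hold the type of the position, the symbols, the base-$H$ digits of $t$ and $j$, the carries of the last update, and flags recording which leading digits vanish. Legality can then be checked digit by digit. An integer pair $(\bar{\mathsf p},\mathsf p)$ is a legal move if and only if $O(k)$ of its subvectors, each of absolutely bounded length, lie in given tables $\mathcal T_I$ of integer points in $H\mathbb B$. One of the tables contains the input word, and the zero pair is legal.

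\emph{Testing a table.} Let $\mathcal G$ be the set of points of $(H+1)\mathbb B$ with entries in $\frac12\mathbb Z$. For the subvector $z$ tested by $\mathcal T_I$, define the DC function
$$\psi_I(z)=\max_{g\in\mathcal G}\,g^\top(2z-g)-\max_{g\in\mathcal T_I}\,g^\top(2z-g).$$
The maxima are attained at the Euclidean nearest points to $z$. So $\psi_I(z)=0$ if $z$ is within $1/4$ of $\mathcal T_I$. If $g$ attains the second maximum, changing one entry of $g$ by $\pm\frac12$ shows that $\psi_I(z)\ge\|z-g\|-1/4$. So $\psi_I(z)\le1/8$ implies that $z$ is within $3/8$ of $\mathcal T_I$.

\emph{The system.} The state is $x=(\mathsf p,\bar{\mathsf p},\mathsf b,\bar{\mathsf b},\mathsf e)$, and there is one uncertain parameter $\omega\in[-1,1]$. Let
\begin{align*}
&\mathsf p^+=u,\qquad\bar{\mathsf p}^+=\mathsf p,\qquad[\mathsf e^+]_I=\psi_I(\bar{\mathsf p},\mathsf p),\\
&\mathsf b^+=\operatorname{sat}(2\omega[\mathsf p]_1),\qquad\bar{\mathsf b}^+=\mathsf b,
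\end{align*}
where $\operatorname{sat}(z)=\max\{z,-1\}-\max\{z-1,0\}$. The constraints are
$$\|(x,u)\|\le2H,\quad\|\mathsf e\|\le1/8,\quad|[\mathsf p]_2-\bar{\mathsf b}|\le3/5 .$$
In $x_0$, the vector $\mathsf p$ is start with $[\mathsf p]_2=0$, and the other blocks vanish. Take $\rho=1/2$, $\epsilon=1/(100H)$, and $L$ a large enough absolute multiple of $H$.

Suppose that the machine rejects, and that some policy meets the constraints on all $0$-trajectories from $x_0$. Then $(\bar{\mathsf p},\mathsf p)$ is always within $3/8$ of a legal move. While $\mathsf p(t)$ rounds to a non-terminal position, $[\mathsf p(t)]_1\ge5/8$. So $\omega(t)$ can make $\mathsf b(t+1)$ equal to the opponent's challenge to the rounding of $u(t)=\mathsf p(t+1)$. Since $3/8+3/5<1$, the rounding of $\mathsf p(t+2)$ answers that challenge. The prover thus always has a legal reply, which is a contradiction. Hence $J_{0,\rho_+}(x_0)=\infty$.

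Suppose that the machine accepts. Let the controller round $\mathsf p$ and $\mathsf b$ to the nearest integers and apply the truthful reply, remaining at terminal once there. By induction, $\|x\|\le H+1$, the perturbations are at most $1/50$, all $\psi_I$ vanish, $\|\mathsf e\|\le1/50$, and $|[\mathsf p]_2-\bar{\mathsf b}|\le1/2+2/50$. Also $\|u\|\le H$, and $u\ne\mathbf 0$ only if $\|x\|\ge1/2$. So the inputs are $\epsilon$-admissible. From one step after terminal is reached, $|\mathsf b|\le3/50$ and $u=\mathbf 0$. From then on, and also from any state near the origin, the norm
$$\max\{\|\mathsf p\|,\ \|\bar{\mathsf p}\|/4,\ |\mathsf b|/8,\ |\bar{\mathsf b}|/32,\ \|\mathsf e\|\}$$
contracts by the factor $1/4+32\epsilon\le1/2$ at each step. So this is a ``yes'' instance.

There are absolute constants $c_1,c_2$ such that the dimension is at most $c_2k$ and, for large $H$, both $\Lambda L/\epsilon$ and the construction time are at most $H^{c_1}$. Put $c_0=1/(2c_1c_2)$, and let $k$ be the integer part of $d/c_2$. A machine as in the statement would decide the language in time $O(H^{c_1}+H^{d/(2c_2)})$. For large $d$ this is $O(H^k)$, a contradiction.
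\end{proof}

\section{Analytical Examples}\label{sec:ex}
The first example shows the effect of a moving boundary. The other two show that the policy class and the certificate of \cite{ns} are each conservative. In all three, the constraint is $\|x\|\le1$, $\mathcal X_0=\frac12\mathbb B$ and $\bar\rho=1$.

\subsection{A Boundary that Follows the State}
\subsubsection{System Model}
For $k>0$ and $d(t)\in[0,1]$, consider the scalar system $x^+=k\psi(x,d)+u$, where
\begin{align*}
\psi(x,d)={}&\max\{0,\,|x|-d,\,2|x|-4d\}\\
&-\max\{0,\,2|x|-4d\}.
\end{align*}
This is a triangular bump of height $d$ centred at $|x|=2d$.
\subsubsection{Discussion}
For each fixed $d$, $\psi$ vanishes near the origin, and at both vertices it vanishes on $|x|\le1$. Yet at each such $x$, $\psi$ ranges over $[0,|x|/2]$. The best state feedback is therefore $u=-k|x|/4$, with rate $k/4$. By Theorem~\ref{thm:iff}, the system passes at some level exactly when $k<4$.

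Now let $k\ge4$ and add the measurement $y=dx$. The policy $u=-k\psi(x,y/x)$, with $u=0$ at the origin, is stabilizing. On $\epsilon$-trajectories with $|x|\le2\epsilon$, however, $y=0$ is consistent with every $d\le|x|/2$. So no policy is robustly stabilizing. Conditions a) and b) therefore cannot simply be omitted from Theorem~\ref{thm:iff}.

\subsection{A System with no Continuous Stabilizer}
\subsubsection{System Model}
Let $\varphi(x)$ be $x_3$ clipped to $[-|x_1|,|x_1|]$, and let
\begin{align*}
&x_1^+=\max\{0,\,|x_1|-|x_2-\varphi(x)|\},\\
&x_2^+=\varphi(x),\qquad x_3^+=u .
\end{align*}
\subsubsection{Discussion}
Apply $u=-x_1^+$ if $x_2^+\ge0$, and $u=x_1^+$ otherwise. The norm never increases, $x_1(2)=x_3(2)=0$, and $x(3)=\mathbf 0$. So the system passes at all large levels.

No continuous feedback $u=\pi(x)$ makes the origin asymptotically stable, for a reason similar to Brockett's obstruction \cite{brockett}. Consider the polygonal path through $(0,0,1)$, $(1,1,1)$, $(1,-1,-1)$ and $(0,0,-1)$. On its positive multiples, $x_1^+=x_1$ and $x_2^+=x_2$. The small positive multiples form a connected set, which cannot contain an equilibrium. So $\pi(x)-x_3$ has constant sign there. On one half of the $x_3$-axis, all small states then stay on the axis and move away from the origin. Every policy of \cite{ns} is continuous, so that method fails here for every DC decomposition.

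\subsection{A Limit of Quadratic Liftings}
\subsubsection{System Model}
With indices modulo $3$, let
$$x_i^+=4\max\{x_{i-1},x_i,x_{i+1}\}-4\max\{x_{i+1},x_i,x_{i-1}\},$$
with the pieces ordered as written. This is the system $x^+=\mathbf 0$, so it passes at all large levels.
\subsubsection{Discussion}
The method of \cite{ns} nests the maxima, and describes each binary maximum by two non-negative slacks with zero product. It seeks a quadratic form $P$ in the lifted variables and certifies $P\ge\rho_1x^\top x$ and $P^+\le\rho_3P$, with $\rho_1>0$ and $\rho_3\in(0,1)$, by the S-procedure. No such certificate exists here, even if products of all pairs of slacks are allowed.

To see this, replace the variables by symmetric matrices, the constant $1$ by $\mathbf 0$, products by trace inner products, and the binary maximum by $X\vee Y=\frac12(X+Y+|X-Y|)$, as defined in \cite{gowda}. The slacks are positive semidefinite, and complementary slacks have zero product. So a certificate would force the matrix-valued trajectories to converge to zero as well.

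Take $2\times2$ matrices $X_1,X_2,X_3$ with zero sum and $X_i^2=r^2I$, namely $r>0$ times the reflections of an equilateral triangle. Then $(X_i-X_j)^2=3r^2I$ for $i\neq j$, and
\begin{align*}
X_{i-1}\vee X_i&=\tfrac12(\sqrt3\,rI-X_{i+1}),\\
4\big((X_{i-1}\vee X_i)\vee X_{i+1}\big)&=(3+\sqrt3)rI-(\sqrt3-1)X_{i+1}.
\end{align*}
Hence $X_i^+=(\sqrt3-1)(X_{i-1}-X_{i+1})$. This triple again has zero sum and equal scalar squares, with $r^+=(3-\sqrt3)r>r$. So the matrix trajectory diverges.

\section{Conclusion}
For continuous PWA systems with polytopic uncertainty in their DC decomposition, a measured state and bounded state constraints, we gave vertex LPs that are necessary and sufficient for robust exponential stabilization in the sense of \eqref{eq:spec}. The robustness requirement is automatic for pure state feedback and for systems that are homogeneous near the origin. The LPs have polynomial size in fixed dimension, with an exponent of optimal order. They are much larger than the LMIs of \cite{ns}, and we have not tested them numerically. Unbounded state sets and dynamic feedback without state measurement are not covered.

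\end{document}
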